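# Designing Staggered Rollouts Under Bounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound on the variance of treatment effects determines how a staggered rollout should be analyzed. This paper asks how the rollout should then be scheduled. We solve the generalized ridge estimator of Kwon and Sun (2025) in closed form for every balanced staggered panel. In their homoskedastic benchmark, the undominated schedules are truncated hyperbolas, with the classical linear rollout as an endpoint. For the effect on the treated, removing all restrictions on heterogeneity multiplies the best attainable variance by at most $1.192\ldots$, whatever the number of periods, and this constant is sharp. For the effect averaged over all units and periods, which no rollout identifies, the number of adoption waves determines the minimax rate. With $n$ observations and comparable panel dimensions, the rate is $n^{-K/(4K+2)}$ with $K$ waves and $n^{-1/4}\sqrt{\log n}$ with unrestricted staggering.

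**Key words:** staggered adoption, optimal design, heterogeneous treatment effects, bias-aware inference

**JEL classification codes:** C21, C23, C93.

## 1. Introduction

A researcher who evaluates a program introduced in stages can often influence how quickly it is introduced. Standard advice on this choice is derived from the static two-way fixed effects (TWFE) regression
$$
Y_{it}=\mu_i+\gamma_t+d_{it}\beta+\varepsilon_{it},
$$
whose coefficient is most precise when the treated share rises linearly over time. Once effects vary across cohorts and periods, the researcher will want a different estimator, and the linear schedule may serve it poorly.

Kwon and Sun (2025) settle the choice of estimator for a given design. They bound the target-weighted variance of treatment effects (VCATE) by $C^2$ and show that a generalized ridge regression, `regulaTE`, traces the bias-variance frontier. It runs from the static, or *short*, regression to the fully interacted, or *long*, regression. Their analysis takes the adoption dates as given. We ask which dates make the `regulaTE` confidence interval (CI) shortest, and how much the bound is worth once the dates are chosen well.

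The first step is an exact formula. In a staggered panel, `regulaTE` is a TWFE regression that downweights treated observations, and we solve its normal equations for every penalty (Theorem 1). The schedule enters the optimized criterion through only two sums over periods. This leads to a complete class theorem: for a given amount of treatment, every combination of a schedule and a linear estimator is matched or beaten, in both variance and worst-case bias, by a hyperbolic schedule analyzed with `regulaTE` (Theorem 2).

The value of the bound then depends on the target. For the average effect on the treated (ATT), it is small. One explicit schedule yields a CI that is valid under arbitrary heterogeneity and is less than 9.2% longer than the shortest fixed-length CI that any schedule delivers under constant effects (Theorem 3). For the average effect over all units and periods (ATE), the bound is indispensable, and staggering changes the rate of convergence. We obtain the best rate for each number of adoption waves, together with the exact constant for linear estimators (Theorem 4). Under constant effects, by comparison, staggering improves only a constant factor.

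**Related literature.** First, Lawrie, Carlin, and Forbes (2015), Girling and Hemming (2016), and Xiong, Athey, Bayati, and Imbens (2024) derive optimal rollouts under constant effects. The last paper also allows lagged effects that are common to all units. The constant-effect solution is one endpoint of the family obtained here.

Second, several papers study design with time-varying effects. Schochet (2022) gives power formulas under variation in timing, Lee and Cheung (2024) compare four fixed layouts, and Basse, Ding, and Toulis (2023) find minimax randomizations for habituation effects. Closest in aim are Halkiewicz and Alexeev (2026). They bound the dispersion of exposure-time effects, derive the bias of the constant-effect estimator for balanced wedges with a wait-list, and optimize allocations for a flexible estimator numerically. We optimize analytically over all schedules and all linear estimators. Our effects vary by both cohort and period, and our targets differ from theirs.

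Third, the estimation framework is that of Donoho (1994), Armstrong and Kolesár (2018), and Armstrong, Kolesár, and Kwon (2023). De Chaisemartin (2024) uses a different bound in staggered designs. The link between bias and the dispersion of regression weights is due to de Chaisemartin and D'Haultfœuille (2020); see also Halkiewicz (2026). The long regression is the imputation estimator of Borusyak, Jaravel, and Spiess (2024) and Wooldridge (2025). Explicit or recursive representations of it appear in Arkhangelsky and Samkov (2024) and Aguilar-Loyo (2025), and we claim no priority for that endpoint of Theorem 1.

Finally, designing against bias as well as variance goes back to Box and Draper (1959) and Huber (1975). Ehrenborg and van Willigenburg (2004) exploit the tractability of staircase-shaped networks to count spanning trees.

Section 2 describes the design problem and Section 3 solves it. Section 4 computes the cost of heterogeneity for each target, and Section 5 discusses limitations. The theorems are proved in the Appendix.

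## 2. Setup

### 2.1 Staggered adoption schedules

There are $N$ units, $T\ge2$ periods, and $n=NT$ observations. Unit $i$ belongs to cohort $e_i\in\{1,\dots,T+1\}$ and has treatment status $d_{it}=\mathbf 1\{t\ge e_i\}$, so cohort $T+1$ is never treated. Outcomes satisfy
$$
Y_{it}=\mu_i+\gamma_t+d_{it}\tau_{it}+\varepsilon_{it},\qquad \varepsilon_{it}\overset{\text{iid}}{\sim}N(0,\sigma^2), \tag{1}
$$
with unrestricted $\mu_i$ and $\gamma_t$. All statements are conditional on the assignment. These errors are the benchmark under which Kwon and Sun (2025) select their penalty.

A *schedule* is a vector $0\le u_1\le\dots\le u_T\le1$, where $u_t$ is the share of units treated in period $t$. Set $u_0=0$ and $u_{T+1}=1$, so that cohort $e$ has share $p_e=u_e-u_{e-1}$. Let $\mathbb E_n$ denote the average over unit-periods. The overall treated share is
$$
A=\mathbb E_n[d]=\frac1T\sum_{t=1}^Tu_t .
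$$

### 2.2 Targets and VCATE bounds

We consider two targets, each with its own target-weighted bound:
$$
\beta^{\rm ATT}=\mathbb E_n[d\tau]/A,\qquad \mathbb E_n[d(\tau-\beta^{\rm ATT})^2]/A\le C^2,
$$
$$
\beta^{\rm ATE}=\mathbb E_n[\tau],\qquad \mathbb E_n[(\tau-\beta^{\rm ATE})^2]\le C^2 .
$$
The ATT allows effects to depend on the adoption date, and it changes with the schedule when effects vary. For the ATE, $\tau_{it}$ is the effect of treating unit $i$ in period $t$ and is assumed not to depend on the adoption date. This target is the same for every schedule.

### 2.3 Linear estimators

The estimator $\mathbb E_n[wY]$ has finite worst-case bias exactly when its weights are *balanced*:
$$
\sum_tw_{it}=0\ \text{ for all }i,\qquad \sum_iw_{it}=0\ \text{ for all }t,\qquad \mathbb E_n[dw]=1 .
$$
Call an array *additive* if it is the sum of a unit term and a period term. Balanced weights exist if and only if $d$ is not additive, in which case we call the schedule *regular*. Define
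$$
V=\mathbb E_n[w^2],\qquad U=\mathbb E_n[dw^2].
$$
The variance of the estimator is $\sigma^2V/n$. Its biases for the two targets are $\mathbb E_n[d(w-1/A)(\tau-\beta^{\rm ATT})]$ and $\mathbb E_n[(dw-1)(\tau-\beta^{\rm ATE})]$. By the Cauchy–Schwarz inequality and its equality case, the worst-case biases satisfy
$$
\overline{\rm bias}^{\,2}_{\rm ATT}=C^2(AU-1),\qquad \overline{\rm bias}^{\,2}_{\rm ATE}=C^2(U-1). \tag{2}
$$
For $\alpha<1/2$, the half-length of the fixed-length CI is the $1-\alpha$ quantile of $|N(\overline{\rm bias},\sigma^2V/n)|$. Given $A$, both this half-length and the worst-case mean squared error (MSE) are nondecreasing in $V$ and $U$.

Averaging the weights within cohort-period cells preserves balance and cannot increase $V$ or $U$. We therefore write $w_{et}$, with $\mathbb E_n[w]=T^{-1}\sum_{e,t}p_ew_{et}$, and ignore weights on empty cohorts. The least favorable effects in (2) are then constant within cells. Hence the results also hold when parameters vary only by cohort and period, as in Kwon and Sun (2025).

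A *plan* is a schedule together with balanced weights. Theorems 1–3 allow real-valued shares, as is usual in design theory. For fixed $T$, the cost of rounding them to multiples of $1/N$ vanishes as $N\to\infty$, by continuity. Theorem 4 accounts for rounding explicitly.

## 3. Heterogeneity-aware schedules

### 3.1 `regulaTE` in closed form

For $\rho\in(0,1]$, define
$$
\kappa=1-\rho,\qquad b=\kappa/\rho,\qquad \omega_{et}=1-\kappa d_{et}.
$$
Given a regular schedule, let $w^\rho$ be the balanced weights that minimize $V+bU=\mathbb E_n[w^2/\omega]$.

**Lemma 1 (Ridge as weighted TWFE).** *The estimator $\mathbb E_n[w^\rho Y]$ is the TWFE coefficient obtained by giving treated observations weight $\rho$ and untreated observations weight one. If $\rho=\lambda/(\lambda+A)$, it equals the `regulaTE` estimator of the ATT with penalty $\lambda$.*

*Proof.* The first claim is the Gauss–Markov theorem for error variances proportional to $1/\omega$. The ridge criterion is
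$$
\mathbb E_n[(Y-\mu-\gamma-d\tau)^2]+(\lambda/A)\,\mathbb E_n[d(\tau-\beta)^2],
$$
where $\beta$ is the treated mean of $\tau$. We may leave $\beta$ free, because that mean minimizes the penalty. Since $\min_\tau\{(y-\tau)^2+(\lambda/A)(\tau-\beta)^2\}=\rho(y-\beta)^2$, concentrating out $\tau$ leaves $\mathbb E_n[\omega(Y-\mu-\gamma-d\beta)^2]$. With cohort-level parameters the same calculation applies to cell means. The estimate is unchanged because $w^\rho$ is constant within cells. ∎

Thus $\rho=1$ gives the short regression. To solve the other cases, let
$$
m_t=\rho+\kappa\,\frac tT,\qquad v_t=1-\kappa u_t,\qquad Q_t=\frac1T\sum_{j=1}^t\frac{u_j}{m_{j-1}m_jv_j}, \tag{3}
$$
and write $Q=Q_T$ and $G=1+\rho\kappa Q$. For $1\le e\le T+1$ and $0\le t\le T$, define the additive array
$$
h_{et}=\frac1{m_{e-1}}+\frac{\kappa u_t}{m_tv_t}+\kappa^2(Q_t-Q_{e-1}).
$$

**Theorem 1 (Closed form).**

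*(i) Let $\rho\in(0,1)$. Then $AG-\rho Q$ is positive for regular schedules and zero otherwise. For a regular schedule,*
$$
w^\rho_{et}=\frac{G-\omega_{et}h_{et}}{AG-\rho Q},\qquad \min_{w\ \rm balanced}\,(V+bU)=\frac{b}{A-\rho Q/(1+\rho\kappa Q)}. \tag{4}
$$

*(ii) Let $A>0$. A linear estimator that is unbiased for the ATT under arbitrary heterogeneity exists if and only if $u_1=0$ and $u_T<1$. In that case $w^0=\lim_{\rho\downarrow0}w^\rho$ gives the unbiased linear estimator of least variance, which is the long regression, and*
$$
V=\frac{Q}{A^2},\qquad Q=T\sum_{t=2}^T\frac1{t(t-1)}\,\frac{u_t}{1-u_t}. \tag{5}
$$

**Example (Linear rollout).** Among schedules that are optimal under constant effects, only $u_t=(t-1)/T$ identifies the ATT; see (A.2). Its short regression has $V=12T^2/(T^2-1)$. For its long regression, (5) gives $Q=T\sum_{t=2}^T\{t(T+1-t)\}^{-1}$ and $V\sim8\log T$. On this schedule, the cost of allowing arbitrary heterogeneity is unbounded in $T$.

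### 3.2 Choosing the schedule

Given $A$, the criteria in (4) and (5) increase with $Q$, and $Q$ is separable across periods. This determines the shape of the solution. Let $[x]_0^1$ denote $x$ truncated to $[0,1]$, and define
$$
u^\rho_t=\left[\frac1\kappa\left(1-\frac{c}{\sqrt{m_{t-1}m_t}}\right)\right]_0^1\quad(0\le\rho<1),\qquad u^1_t=\left[\frac tT-c\right]_0^1 . \tag{6}
$$
Here $u_1^0=0$, and in each case $c$ is chosen so that the treated share is $A$.

**Theorem 2 (Hyperbolic schedules form a complete class).** *Fix $A\in(0,1-1/T)$. For every plan with treated share $A$, there is a $\rho\in[0,1]$ such that the schedule $u^\rho$, with its weights $w^\rho$, has no larger $V$ and no larger $U$. Conversely, no plan with share $A$ improves on one of these plans in $V$ or $U$ without being worse in the other.*

The restriction on $A$ is the range in which the ATT can be identified. By (2), the dominating plan has no larger worst-case bias for either target and for every $C$. Minimizing CI length or worst-case MSE over all schedules with share $A$ and all linear estimators therefore reduces to a search over the scalar $\rho$, which sets both the schedule and the penalty.

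Away from truncation, (6) says that $v_t\sqrt{m_{t-1}m_t}$ is constant. At $\rho=0$ and for large $T$, nobody is treated until a fraction $c$ of the horizon has passed. After that, *the untreated share times the elapsed fraction of the horizon stays equal to $c$*. The hyperbola straightens into the linear rollout as $\rho$ rises to one.

**Remark 1 (Random unit effects).** Suppose instead that the $\mu_i$ are independent $N(0,\sigma^2/k)$ variables, independent of the errors, where $k$ is a positive integer. The row sums $r_i=\sum_tw_{it}$ need not vanish, and the variance is proportional to $\sum w_{it}^2+\sum_ir_i^2/k$. The second term is the smallest sum of squares with which weights on $k$ additional untreated periods can restore balance. The problem is thus that of a panel of length $T+k$ whose first $k$ shares are fixed at zero. The minimization in Appendix A.2 is carried out period by period, so Theorem 2 holds with $(t+k)/(T+k)$ in place of $t/T$. The endpoint $\rho=1$ then has slope $1/(T+k)$, as in the constant-effect designs of Lawrie et al. (2015) and Girling and Hemming (2016).

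## 4. The cost of heterogeneity

### 4.1 The effect on the treated

Let $V_T^{\rm hom}=12T^2/(T^2-1)$ be the smallest $V$ over all plans, which is the known optimum under constant effects. Let $V_T^{\rm het}$ be the smallest $V$ over plans that are unbiased for the ATT under arbitrary heterogeneity. The treated share is free in both problems. Let $c^*=0.35499\ldots$ maximize
$$
F(c)=4c^2(1-c^2+2c\log c)
$$
on $(0,1)$, and set $\Gamma=1/(12F(c^*))=1.192\ldots$.

**Theorem 3 (Sharp cost of heterogeneity).** *Let $g_t=\sqrt{t(t-1)}/T$. For every $T\ge2$,*
$$
\frac1{V_T^{\rm het}}=\max_{0<c<1}\ \frac{4c^2}{T}\sum_{t=2}^T\left(1-\frac c{g_t}\right)_+^2,\qquad V_T^{\rm het}\le\Gamma\,V_T^{\rm hom}. \tag{7}
$$
*The long regression on the schedule $u_1^*=0$, $u^*_t=(1-c^*/g_t)_+$ satisfies $V\le\Gamma V_T^{\rm hom}$. Moreover, $V_T^{\rm het}/V_T^{\rm hom}\to\Gamma$ as $T\to\infty$, so the constant cannot be reduced.*

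On the schedule $u^*$, the `regulaTE` CI is never longer than the long-regression CI. On any schedule, a fixed-length CI based on a linear estimator is at least as long as the optimal one for $C=0$. Hence $u^*$ comes within a factor $\sqrt\Gamma<1.092$ of the shortest attainable length *for all $C$ simultaneously*. This suits sensitivity analysis, where the schedule is chosen once and $C$ is varied afterward.

In a long panel, $u^*$ treats nobody during the first 35.5% of the horizon and leaves 35.5% of units untreated at the end. Table 1 evaluates (5) and (7).

**Table 1. Normalized variance $V$ for the ATT**

| Effects | Schedule | $T=5$ | $T=10$ | $T=20$ | $T\to\infty$ |
|---|---|---|---|---|---|
| Constant | Linear (optimal) | 12.5 | 12.1 | 12.0 | 12 |
| Unrestricted | Linear | 17.5 | 21.4 | 25.9 | $\infty$ |
| Unrestricted | Hyperbolic (optimal) | 14.6 | 14.4 | 14.3 | 14.3 |

Treating half the units at midpoint gives $V=16$ for even $T$, so staggering remains useful under arbitrary heterogeneity. The gain is larger when most observations must be treated. For $A=0.9$ and $T\to\infty$, formula (5) gives $V\approx422$ for the best single adoption date and $V\approx176$ for the hyperbola.

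### 4.2 The effect over all units and periods

No schedule identifies the ATE. If $A<1$, some effects never enter the data, and if $A=1$, their mean is absorbed by the fixed effects. The VCATE bound nevertheless permits consistent estimation, provided the untreated part of the panel shrinks at a suitable speed and has a suitable shape.

A *wave* is a period $t\ge2$ with $u_t>u_{t-1}$. Always-treated and never-treated groups are allowed and are not counted as waves. Let $M_K$ be the smallest worst-case MSE for the ATE over all assignments of the $N$ units with at most $K\ge1$ waves and all linear estimators. For $C>0$, set
$$
\rho=\frac{\sigma^2}{\sigma^2+nC^2},\qquad q=\rho^{1/(2K+1)},\qquad \Lambda_K=\frac{(2K+1)\,q^K(1-q)}{\kappa^2}-\frac\rho\kappa,
$$
and let $\Lambda_K^+=\Lambda_K+1/N+1/T$. Write $\Phi$ for the standard normal distribution function and $z_p$ for its $p$th quantile.

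**Theorem 4 (The number of waves determines the rate).**

*(i) We have $M_K\ge C^2\Lambda_K$. If $\Lambda_K^+<1$, then $M_K\le C^2\Lambda_K^+/(1-\Lambda_K^+)$. The upper bound is met by rounding the schedule whose $k$th wave occurs at the fraction $(q^{K+1-k}-\rho)/\kappa$ of the horizon and raises the treated share to $(1-q^k)/\kappa$.*

*(ii) Fix any assignment with at most $K$ waves. Every estimator, linear or not, has worst-case MSE at least $0.8M_K$. Every confidence set with uniform coverage $1-\alpha$ has expected length at least $2\Phi(z_{1-\alpha}-1)\sqrt{M_K}$ at $\mu=\gamma=\tau=0$. The assignment attaining $M_K$ admits a fixed-length CI of length at most $2(1+z_{1-\alpha/2}^2)^{1/2}\sqrt{M_K}$.*

*(iii) Let $n\to\infty$ with $C$ and $\sigma$ fixed and $N/T$ bounded away from zero and infinity. Then $M_K/(C^2\Lambda_K)\to1$ uniformly in $K$. In particular,*
$$
M_K\sim(2K+1)\,C^2\left(\frac{\sigma^2}{nC^2}\right)^{K/(2K+1)}\ \text{ for fixed }K,\qquad M_K\sim\frac{\sigma C\log n}{\sqrt n}\ \text{ if }\ \frac K{\log n}\to\infty .
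$$

The shortest CIs thus have length of order $n^{-1/6}$ with one adoption date, $n^{-1/5}$ with two, and $n^{-3/14}$ with three. A number of waves of order $\log n$ attains the unrestricted rate $n^{-1/4}\sqrt{\log n}$. The schedule in (i) is a staircase approximation to a hyperbola. Its dates are nearly geometrically spaced, and each wave treats nearly the same fraction of the remaining units.

These rates separate slowly. At $nC^2/\sigma^2=10^4$, for example, $\Lambda_1=0.133$, $\Lambda_2=0.106$, and $\lim_{K\to\infty}\Lambda_K=0.092$.

## 5. Conclusion

Under a VCATE bound, the schedule and the estimator can be optimized jointly, and one parameter indexes the solution. A researcher who targets the ATT and is free to choose the treated share gains little from the bound, because a single hyperbolic schedule is nearly optimal for all its values. A researcher who targets the whole panel needs the bound, and the attainable rate depends on how finely adoption is staggered.

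Two restrictions limit these conclusions. First, optimality is established for the benchmark (1). The variance $\sigma^2V/n$ is also the worst case over error covariance matrices bounded by $\sigma^2I$, but a known form of serial correlation would generally favor another schedule. Second, the guarantees are conditional on the order in which units adopt, so they apply when that order reflects need or logistics. Theorem 4 does not rule out faster rates for procedures whose validity is averaged over a randomized order.

## Appendix A. Proofs of Main Results

### A.1 Proof of Theorem 1 for Section 3.1

**Part (i).** We first show that $\omega h$ has constant row and column means. Put $\omega_{e0}=1$. The margins of $\omega$ are
$$
\frac1T\sum_{t=1}^T\omega_{et}=m_{e-1},\qquad \sum_ep_e\omega_{et}=v_t .
$$
The identities $m_t-m_{t-1}=\kappa/T$ and $v_t+\kappa u_t=1$ give
$$
h_{t+1,t}=\frac1{m_tv_t},\qquad h_{et}-h_{e+1,t}=\frac{\kappa}{Tm_{e-1}m_ev_e},\qquad h_{tt}=\frac1{m_{t-1}v_t}.
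$$
Since $h$ is additive and $v_{t-1}-v_t=\kappa p_t$, it follows that
$$
h_{e+1,t}-h_{et}=-\frac{\kappa h_{ee}}{Tm_e},\qquad h_{et}-h_{e,t-1}=h_{tt}-h_{t,t-1}=\frac{\kappa p_th_{tt}}{v_{t-1}}. \tag{A.1}
$$

Let $R_e=T^{-1}\sum_{t=1}^T\omega_{et}h_{et}$ and $S_t=\sum_ep_e\omega_{et}h_{et}$. Rows $e$ and $e+1$ of $\omega$ differ only in period $e$, and columns $t-1$ and $t$ differ only for cohort $t$. By (A.1),
$$
R_{e+1}-R_e=-m_e\frac{\kappa h_{ee}}{Tm_e}+\frac{\kappa h_{ee}}T=0,\qquad S_t-S_{t-1}=v_{t-1}\frac{\kappa p_th_{tt}}{v_{t-1}}-\kappa p_th_{tt}=0 .
$$
To evaluate $S_0$, use $h_{1,0}=1/\rho$ and $(1-u_j)/v_j=1-\rho u_j/v_j$:
$$
S_0=\frac1\rho-\sum_{j=1}^T\frac{\kappa(1-u_j)}{Tm_{j-1}m_jv_j}=\frac1\rho-\left(\frac1\rho-1\right)+\rho\kappa Q=G .
$$
Hence every $S_t$ equals $G$. So does every $R_e$, because $\sum_ep_eR_e=\mathbb E_n[\omega h]=G$.

Row $1$ of $\omega$ equals $\rho$ in periods $1,\dots,T$, and column $0$ equals one. Additivity therefore gives
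$$
\mathbb E_n[h]=R_1/\rho+S_0-h_{1,0}=G+\kappa Q .
$$
Comparing this with $G=\mathbb E_n[h]-\kappa\mathbb E_n[dh]$ yields $\mathbb E_n[dh]=Q$.

Now set $r=G-\omega h$. This array has zero row and column means, and $\mathbb E_n[dr]=AG-\rho Q$. If the schedule is not regular, the last quantity must vanish, since otherwise a multiple of $r$ would be balanced.

Suppose the schedule is regular. Because $1/\omega=1+bd$,
$$
r/\omega=bG\,d+(G-h),
$$
where $G-h$ is additive. Every balanced $w$ thus satisfies $\mathbb E_n[wr/\omega]=bG>0$. In particular, $r$ does not vanish on the occupied cells, and
$$
0<\mathbb E_n[r^2/\omega]=bG(AG-\rho Q).
$$
The Cauchy–Schwarz inequality gives $\mathbb E_n[w^2/\omega]\ge bG/(AG-\rho Q)$, with equality exactly at $w=r/(AG-\rho Q)$. This is (4).

**Part (ii).** Unbiasedness means that $w$ is balanced and equals $1/A$ on treated cells. If $u_1>0$, the first cohort's weights cannot then sum to zero. If $u_T=1$, the last period's weights cannot.

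Otherwise, a two-by-two contrast with period 1 and the never-treated cohort shows that the schedule is regular. Cohort 1 is empty and the term $j=1$ in (3) vanishes, so $Q$ and $h$ have finite limits on occupied cells as $\rho\downarrow0$. The limit $w^0$ is balanced and equals $1/A$ on treated cells.

All balanced weights have $U\ge1/A$, with equality exactly when they are unbiased. By (4),
$$
\min_w\{V+b(U-1/A)\}=\frac{\kappa Q}{A(AG-\rho Q)}.
$$
This value is at least $V(w^\rho)$ and at most $V(w)$ for any unbiased $w$. Letting $\rho\downarrow0$ shows that $w^0$ has the least $V$ among unbiased weights and that this value is (5). The Gauss–Markov theorem identifies $w^0$ with the long regression. ∎

### A.2 Proof of Theorem 2 for Section 3.2

**Step 1: each plan in (6) uniquely solves a minimization problem.** Let $\rho\in(0,1)$. The mean of (6) is continuous in $c>0$ and ranges from one to zero, so some $c$ gives share $A$. The function
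$$
x\mapsto\frac{c^2x}{m_{t-1}m_t(1-\kappa x)}-x
$$
is strictly convex on $[0,1]$ and is minimized at $u_t^\rho$. Summing over $t$ shows that $u^\rho$ uniquely minimizes $Q$ among vectors in $[0,1]^T$ with mean $A$. It is nondecreasing in $t$, so it is a schedule.

Some schedule with share $A$ is regular, because $A<1-1/T$ allows $u_1=0$ and $u_T<1$. Since $A-\rho Q/(1+\rho\kappa Q)$ is strictly decreasing in $Q$, Theorem 1(i) implies that $u^\rho$ is regular and that $(u^\rho,w^\rho)$ uniquely minimizes $V+bU$ among plans with share $A$.

For $\rho=0$, apply the same argument to (5) over $u_2,\dots,u_T\in[0,1)$. The mean of (6) now takes every value in $(0,1-1/T)$. The plan $(u^0,w^0)$ attains the least possible $U$, namely $1/A$, and uniquely minimizes $V$ subject to that value.

For $\rho=1$, the least $V$ on a given schedule is $1/\mathbb E_n[\tilde d^2]$, where $\tilde d$ is the two-way demeaned treatment. Let $\ell_t=(2t-1)/(2T)$, and let $\bar d_e$ be the time average of $d_{et}$. Then
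$$
\sum_ep_e\bar d_e^{\,2}=\frac1{T^2}\sum_{s,t}u_{\min(s,t)}=\frac2T\sum_tu_t(1-\ell_t).
$$
With variances taken over $t$, we obtain
$$
\mathbb E_n[\tilde d^2]=A-\operatorname{Var}(u)-\sum_ep_e\bar d_e^{\,2}=\frac{T^2-1}{12T^2}-\operatorname{Var}(u-\ell). \tag{A.2}
$$
Given $A$, this is uniquely maximized by $u^1$. Equation (A.2) also gives the stated value of $V_T^{\rm hom}$. The converse in the theorem follows from these uniqueness statements.

**Step 2: no other plan is needed.** Parameterize plans with share $A$ by $p_e$ and $y_{et}=p_ew_{et}$. The constraints are linear, and
$$
V=\frac1T\sum_{e,t}\frac{y_{et}^2}{p_e},\qquad U=\frac1T\sum_{e,t}d_{et}\frac{y_{et}^2}{p_e}.
$$
Interpret $y^2/0$ as zero if $y=0$ and as infinity otherwise. Both functions are then convex and lower semicontinuous, and the sublevel sets of $V$ are compact.

Given any plan, minimize $V+U$ over the plans that are no worse in either coordinate. A minimizer exists and is undominated. Its pair $(V,U)$ lies on the boundary of the convex set of points that are coordinatewise at least as large as some attainable pair. A supporting line shows that it minimizes $a_1V+a_2U$ for some $a_1,a_2\ge0$, not both zero.

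If $a_1>0$, Step 1 identifies the minimizer as $(u^\rho,w^\rho)$ with $b=a_2/a_1$. If $a_1=0$, it minimizes $U$. Being undominated, it also minimizes $V$ subject to that value of $U$, so it is $(u^0,w^0)$. ∎

### A.3 Proof of Theorem 3 for Section 4.1

**The formula and the limit.** By (5),
$$
1/V=A^2/Q=\max_{c>0}4c^2(A-c^2Q),\qquad A-c^2Q=\frac1T\sum_{t=2}^T\left(u_t-\frac{c^2}{g_t^2}\frac{u_t}{1-u_t}\right).
$$
The $t$th summand is maximized at $u_t=(1-c/g_t)_+$, where it equals $(1-c/g_t)_+^2$. Interchanging the two maximizations gives the formula in (7).

The function $\varphi(s)=(1-c/s)_+^2$, with $\varphi(0)=0$, is nondecreasing and takes values in $[0,1]$. Also $g_t\in[(t-1)/T,t/T]$. Hence $T^{-1}\sum_t\varphi(g_t)$ is within $1/T$ of
$$
J(c)=\int_0^1\varphi(s)\,ds=1-c^2+2c\log c,
$$
uniformly in $c$. It follows that $1/V_T^{\rm het}\to\max F$, which gives the limit $\Gamma$.

To locate the maximizer, write $F'(c)=8cf(c)$ with $f(c)=1+c-2c^2+3c\log c$. The function $f$ is strictly convex on $(0,3/4)$ and strictly concave on $(3/4,1)$, with $f(0+)=1$ and $f(1)=f'(1)=0$. It therefore has exactly one zero in $(0,1)$. That zero is $c^*=0.35499\ldots$, and $J(c^*)>0.1386$.

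**The bound for every $T$.** Set $c=c^*$ and $D=J(c)-T^{-1}\sum_t\varphi(g_t)$. The schedule $u^*$ has $1/V\ge4c^2(J(c)-D)$. It suffices to prove $T^2D\le J(c)$, since then
$$
1/V\ge F(c)(1-T^{-2})=1/(\Gamma V_T^{\rm hom}).
$$

Consider a period $[s,s']$ with $s>0$ and $s'=s+1/T$. Let $g=\sqrt{ss'}$ and $y=\frac12\log(s'/s)$, so that $\sinh y=1/(2Tg)$. For any $a>0$, direct integration gives the equality in
$$
\int_s^{s'}\left(1-\frac ax\right)^2dx-\frac1T\left(1-\frac ag\right)^2=4a(\sinh y-y)\le\frac{a}{12T^3g^3}\le\frac{a}{24T^2}\left(\frac1{s^2}-\frac1{s'^2}\right). \tag{A.3}
$$
The inequalities use $\sinh y-y\le(\sinh y)^3/6$ and $s+s'\ge2g$.

Periods to the left of $c$ contribute nothing to $D$. Periods to its right are covered by (A.3) with $a=c$. Now let $[s,s']$ be the period containing $c$, so that $s=\lfloor cT\rfloor/T$. Its contribution is at most $\int_c^{s'}\varphi$.

If $s>0$, that contribution is also at most the right side of (A.3) with $a=c$. When $g\ge c$, this follows from $\varphi(x)\le(1-c/x)^2$. When $g<c$, use $\varphi(x)\le(1-g/x)^2$ and apply (A.3) with $a=g<c$. Summing the telescoping bounds,
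$$
T^2D\le\min\left\{\frac c{24}\left(\frac1{s^2}-1\right),\ \ \frac c{24}\left(\frac1{s'^2}-1\right)+T^2\left(s'-\frac{c^2}{s'}-2c\log\frac{s'}c\right)\right\}.
$$

The first expression is below $0.1382$ whenever $s\ge0.311$. This covers $T\ge23$, because $s>c-1/T$. By inspection it also covers $T\in\{3,6,9,12\}$ and $15\le T\le22$. For the nine remaining values, the second expression, rounded up, is as follows.

| $T$ | 2 | 4 | 5 | 7 | 8 | 10 | 11 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|
| $s'$ | 1/2 | 1/2 | 2/5 | 3/7 | 3/8 | 2/5 | 4/11 | 5/13 | 5/14 |
| Bound | .064 | .121 | .083 | .105 | .092 | .098 | .098 | .096 | .102 |

In every case $T^2D<0.1386<J(c)$. ∎

### A.4 Proof of Theorem 4 for Section 4.2

For a step function $u:[0,1]\to[0,1]$, define
$$
\Lambda(u)=\int_0^1\left\{1-u(s)+\frac{\rho\,u(s)}{(\rho+\kappa s)^2(1-\kappa u(s))}\right\}ds .
$$
If $u(s)=u_t$ on $((t-1)/T,t/T)$, then $\Lambda(u)=1-A+\rho Q$.

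**Lemma A.1.** *The minimum of $\Lambda(u)$ over step functions with at most $K$ jumps is $\Lambda_K$. It is attained by the function that starts at zero and has the waves described in Theorem 4(i).*

*Proof.* Partition $[0,1]$ into $K+1$ intervals of positive length on which $u$ is constant. Let $\rho=x_0<\dots<x_{K+1}=1$ be the values of $\rho+\kappa s$ at their endpoints, and put $a_k=\{\rho/(x_kx_{k+1})\}^{1/2}$. If $v=1-\kappa u$ on interval $k$, that interval contributes
$$
\frac{x_{k+1}-x_k}{\kappa^2}\left\{v+a_k^2\left(\frac1v-1\right)-\rho\right\}.
$$
Over $0<v\le1$, the expression $v+a_k^2(1/v-1)$ is minimized at $v=\min(1,a_k)$. Its minimum is $1$ if $a_k\ge1$ and $2a_k-a_k^2$ otherwise.

The $a_k$ decrease, with $a_0>1>a_K$. Let $j\in\{1,\dots,K\}$ be the first index with $a_j<1$. Write $x_k=\sqrt\rho\,e^{y_k}$, so that $y_{K+1}=L:=\frac12\log(1/\rho)$. Then
$$
(x_{k+1}-x_k)(2a_k-a_k^2)=4\sqrt\rho\,\sinh\frac{y_{k+1}-y_k}2-\rho\left(\frac1{x_k}-\frac1{x_{k+1}}\right).
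$$
Summing over intervals and using $x_j-\rho/x_j=2\sqrt\rho\sinh y_j$ gives
$$
\Lambda(u)\ge\frac{2\sqrt\rho}{\kappa^2}\left\{\sinh y_j+2\sum_{k=j}^K\sinh\frac{y_{k+1}-y_k}2\right\}-\frac\rho\kappa .
$$

The braces contain at most $2K+1$ hyperbolic sines, whose arguments sum to $L$. Only $y_j$ can be negative. If it is, note that $a_j<1$ means $y_j+y_{j+1}>0$. Superadditivity of $\sinh$ on $[0,\infty)$ then gives
$$
\sinh y_j+\sinh\frac{y_{j+1}-y_j}2\ge\sinh\frac{y_j+y_{j+1}}2,
$$
so these two terms can be merged into one with a positive argument. Padding with zeros and applying Jensen's inequality,
$$
\Lambda(u)\ge\frac{2\sqrt\rho}{\kappa^2}(2K+1)\sinh\frac L{2K+1}-\frac\rho\kappa=\Lambda_K. \tag{A.4}
$$

Equality holds when $y_k=(2k-1)L/(2K+1)$ for $k\ge1$ and $v=\min(1,a_k)$ on interval $k$. These choices give $x_k=q^{K+1-k}$ and $v=q^k\in[\rho,1]$, which is the stated function. ∎

**Proof of Theorem 4(i).** The choice of $\rho$ gives $b=nC^2/\sigma^2$. By (2), the worst-case MSE of balanced weights is $C^2\{(V+bU)/b-1\}$. By Theorem 1, its minimum on a given schedule is
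$$
M(u)=C^2\frac{\Delta}{1-\Delta},\qquad \Delta=1-A+\frac{\rho Q}{G},
$$
with $M(u)=\infty$ if the schedule is not regular. Write $\Lambda=\Lambda(u)$. Since $1\le G\le1+\Lambda$, we have $\Lambda/(1+\Lambda)\le\Delta\le\Lambda$. Hence $M(u)\ge C^2\Lambda$, and $M(u)\le C^2\Lambda/(1-\Lambda)$ when $\Lambda<1$. Lemma A.1 gives the lower bound.

For the upper bound, take the right-continuous minimizer $u(\cdot)$ from the lemma and set $u_t=\lfloor Nu((t-1)/T)\rfloor/N$. This schedule is feasible with $N$ units and has at most $K$ waves. It lies below $u(\cdot)$, so the last term in the integrand of $\Lambda$ does not increase. Its mean is lower by at most $1/T+1/N$. Thus $\Lambda\le\Lambda_K^+$.

**Proof of Theorem 4(ii).** We use a least favorable one-dimensional submodel, following Donoho (1994). If the schedule is not regular, any constant effect can be absorbed by the fixed effects, and both the worst-case MSE and the expected length are infinite.

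Otherwise let $w=w^\rho$, $P=V+bU$, and $M=M(u)=C^2(P-b)/b\ge M_K$. Note that $U\ge1/A>1$. Appendix A.1 shows that $w/\omega=Pd+f$ for an additive array $f$. Equivalently,
$$
w=f+d(P-bw).
$$
Put $\zeta=C/(b\sqrt{U-1})$, and consider the parameter with fixed effects $\zeta f$ and treatment effects $\tau=\zeta(P-b\,dw)$. Its outcome mean is $\zeta w$, its ATE is $\beta^*=\zeta(P-b)$, and its VCATE is $\zeta^2b^2(U-1)=C^2$.

Multiples $\xi\in[-1,1]$ of this parameter satisfy the bound. In this submodel the target is $\xi\beta^*$, and a sufficient statistic is distributed as $N(\xi\nu,1)$, where
$$
\nu^2=\frac{n\zeta^2V}{\sigma^2}=\frac V{b(U-1)},\qquad \frac{(\beta^*)^2}{1+\nu^2}=M .
$$
The minimax squared-error risk for the mean of a unit-variance normal observation, known to lie in $[-\nu,\nu]$, is at least $\frac45\nu^2/(1+\nu^2)$ (Donoho, Liu, and MacGibbon, 1990). Multiplying by $(\beta^*/\nu)^2$ gives the bound $0.8M$.

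For confidence sets we use the argument of Pratt (1961). If $|x|\le\sqrt M$, then $\xi=x/\beta^*$ satisfies $|\xi|\le1$ and $|\xi|\nu\le1$. Under $\xi$, the set contains $x$ with probability at least $1-\alpha$. By the Neyman–Pearson lemma, under $\xi=0$ it contains $x$ with probability at least $\Phi(z_{1-\alpha}-1)$. Integrating over $|x|\le\sqrt M$ gives the lower bound on expected length.

Finally, the half-length of the fixed-length CI based on $w$ is at most $\overline{\rm bias}+z_{1-\alpha/2}\,\sigma\sqrt{V/n}$. By the Cauchy–Schwarz inequality, this is at most $(1+z_{1-\alpha/2}^2)^{1/2}\sqrt M$.

**Proof of Theorem 4(iii).** Here $\rho\sim\sigma^2/(nC^2)$. By (A.4), $\Lambda_K$ decreases in $K$, and
$$
\frac{\sqrt\rho\,\log(1/\rho)}{\kappa^2}-\frac\rho\kappa\le\Lambda_K\le\Lambda_1\to0 .
$$
The left side has order $n^{-1/2}\log n$, whereas $1/N+1/T=O(n^{-1/2})$. Part (i) therefore gives $M_K/(C^2\Lambda_K)\to1$ uniformly in $K$.

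For fixed $K$ we have $q\to0$, so $\Lambda_K\sim(2K+1)q^K$. If $K/\log n\to\infty$, then $(2K+1)\sinh\{L/(2K+1)\}\sim L$, so $\Lambda_K\sim\sqrt\rho\log(1/\rho)$. Substituting for $\rho$ completes the proof. ∎
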